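# Exactly Equitable Measures for Feature Ranking: Existence and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependence measure used to rank features should give the same score to equally noisy relationships. In a regression model this requirement is called *$R^2$-equitability*. Kinney and Atwal (2014) proved it unattainable when the noise may depend on the signal, and it was replaced by *self-equitability* and *robust-equitability*. We determine when it is attainable with independent noise. For a unimodal noise law, an $R^2$-equitable measure obeying the data processing inequality exists if and only if the noise has unbounded support. The measure is explicit, and it is also self-equitable and robust-equitable. For a log-concave noise law, a symmetric $R^2$-equitable measure exists if and only if the noise has unbounded support and is not exponential. The shape of the noise has to be specified, since no measure obeying the data processing inequality is $R^2$-equitable for both Gaussian and Laplace noise. We also give a rank-based estimator. It is a distribution-free lower confidence bound, it is consistent without smoothness assumptions, and it recovers the signal strength under both additive and mixture noise.

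**Keywords:** dependence measure, equitability, data processing inequality, coefficient of determination, feature ranking

## 1. Introduction

Filter methods for feature selection score each feature by its dependence with the response and keep the highest scores. If the score favors some functional forms, a noisy feature of a favored form can displace a better feature of another form. Reshef et al. (2011) called a measure *equitable* when this does not happen. They assessed equitability in the model $Y=f(X)+\text{noise}$, asking that the score reflect the coefficient of determination $R^2$ whatever $f$ may be.

Kinney and Atwal (2014) showed that no nontrivial measure is a function of $R^2$ on all such models. They proposed self-equitability instead, which follows from the data processing inequality (DPI). Their proof lets the noise depend on $f(X)$, and Murrell et al. (2014) objected that $R^2$ is then not identifiable. Ding et al. (2017) turned to an identifiable model, in which a proportion $p$ of noiseless data is hidden in background noise. They called a measure robust-equitable if it equals $p$ there, and showed that their robust copula dependence (RCD) is self-equitable and robust-equitable.

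The original question remained. Reshef et al. (2020) stress that the impossibility theorem does not cover independent noise, while allowing that exact equitability may be impossible there too. The correlation ratio $\mathrm{Var}\,E[Y|X]/\mathrm{Var}\,Y$ is no solution, because it vanishes on a noiseless circle and changes under monotone transformations of $Y$. Mutual information and RCD are no solution either. If $f(X)$ takes one large value with probability $\eta$ and is zero otherwise, both tend to zero with $\eta$, while $R^2$ can be held at any level.

Two earlier ideas are close to ours. First, in Gaussian regression the symmetrized Kullback–Leibler information equals the signal-to-noise ratio. This identity underlies the generalized coefficients of determination of van der Linde and Tutz (2004) and Eshima and Tabata (2010). It gives an $R^2$-equitable measure for Gaussian noise, but that measure is maximal on every mixture with $p>0$. Second, Ansari et al. (2023) build dependence measures by comparing the conditional laws of $Y$ at two independent values of $X$. Our measure has this general form. Its distinguishing feature is that the total variation distance between the two laws is converted into the shift of the noise that would produce it.

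We make four contributions: (1) for every unimodal noise law with unbounded support, we construct one measure that obeys the DPI and satisfies all three equitability definitions exactly; (2) we prove that this is impossible, even approximately, for bounded noise or for noise of unspecified shape; (3) we determine the log-concave noise laws that admit a symmetric $R^2$-equitable measure; and (4) we give a rank-based estimator with finite-sample guarantees.

Section 2 constructs the measure and shows that its assumptions are needed. Section 3 treats symmetry, Section 4 treats estimation, and Section 5 concludes. The theorems are proved in the appendices.

## 2. An $R^2$-Equitable and Robust-Equitable Dependence Measure

Random variables take values in standard Borel spaces, so $X$ may be a vector of features. A dependence measure $D[X;Y]$ is any function of the joint law. We write $X - Z - Y$ for a Markov chain, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

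### 2.1 Three Equitability Definitions and the Data Processing Inequality

**Definition 1** *$D$ is self-equitable if $D[X;Y]=D[f(X);Y]$ whenever $X - f(X) - Y$. It obeys the DPI if $D[X';Y']\le D[X;Y]$ whenever $X' - X - Y - Y'$.*

The DPI implies self-equitability, and also invariance under one-to-one transformations of either variable.

**Definition 2** *$D$ is robust-equitable if $D[X;Y]=p$ whenever $(X,Y)$ has continuous marginals and copula $pC_s+(1-p)\Pi$. Here $C_s$ is any singular copula and $\Pi$ is the independence copula.*

A *noise law* $\nu$ is a law on $\mathbb R$ with a density $q$ and variance one. It is *unimodal* if $q$ is first nondecreasing and then nonincreasing. A *$\nu$-relationship* is a pair satisfying

$$Y=f(X)+\sigma\epsilon,\qquad \epsilon\sim\nu\ \text{ independent of } X. \tag{1}$$

The law of $X$, the scale $\sigma>0$ and the square-integrable signal $f(X)$ are arbitrary. The strength of the relationship is $R^2=\mathrm{Var} f(X)/(\mathrm{Var} f(X)+\sigma^2)$.

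**Definition 3** *$D$ is $R^2$-equitable for $\nu$ if there is a strictly increasing $g$ such that $D[X;Y]=g(R^2)$ for every $\nu$-relationship.*

We also use the axioms of Rényi (1959) for nonconstant variables. They ask that $D$ be (A1) always defined, (A2) symmetric, (A3) valued in $[0,1]$, (A4) zero exactly under independence, (A5) one when either variable is a function of the other, (A6) invariant under one-to-one transformations, and (A7) equal to $|\rho|$ for a bivariate Gaussian with correlation $\rho$.

### 2.2 Noise-Calibrated Dependence

Let $\nu_t$ be $\nu$ shifted by $t\ge0$, and put $\tau(t)=\mathrm{TV}(\nu,\nu_t)$. Suppose that $\nu$ is unimodal. Each level set $\{q>\lambda\}$ is then an interval, of length $\ell_\lambda$ say, and $\int_0^\infty\ell_\lambda\,d\lambda=1$. This interval overlaps its translate in length $(\ell_\lambda-t)_+$. Hence

$$\tau(t)=1-\int\min\{q(y),q(y-t)\}\,dy=\int_0^\infty\min(\ell_\lambda,t)\,d\lambda .$$

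The lengths $\ell_\lambda$ are unbounded exactly when the support is unbounded. Also, $q(y)-q(y-t)$ changes sign only once. This proves the following lemma, a classical property of concentration functions (Hengartner and Theodorescu, 1973).

**Lemma 1** *If $\nu$ is unimodal with unbounded support, then $\tau$ is a concave increasing bijection from $[0,\infty)$ onto $[0,1)$. The distance $\tau(t)$ is attained on a half-line, and $\tau(t)\le t\sup q$.*

Set $\tau(\infty)=1$ and $\Psi=(\tau^{-1})^2$. By Lemma 1, the function $\Psi:[0,1]\to[0,\infty]$ is continuous, increasing and convex. Let $P_x$ be the conditional law of $Y$ given $X=x$, and let $\tilde X$ be an independent copy of $X$. For an arbitrary joint law, we define the *noise-calibrated dependence* (NCD) by

$$W=E\,\Psi\big(\mathrm{TV}(P_X,P_{\tilde X})\big),\qquad \mathrm{NCD}[X;Y]=\tau\big(\sqrt W\big). \tag{2}$$

For Gaussian noise, $\tau(t)=2\Phi(t/2)-1$, where $\Phi$ is the normal distribution function. For Laplace noise, $\tau(t)=1-e^{-t/\sqrt2}$.

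**Theorem 2** *Let $\nu$ be unimodal with unbounded support.*

*(a) NCD obeys the DPI, and so is self-equitable.*

*(b) NCD is $R^2$-equitable for $\nu$. Every $\nu$-relationship has $R^2=W/(2+W)$.*

*(c) NCD is robust-equitable.*

*(d) NCD satisfies A1 and A3–A6, and is lower semicontinuous in total variation.*

Appendix A contains the proof. In model (1), $\tau^{-1}$ turns the distance between two conditional laws into $|f(X)-f(\tilde X)|/\sigma$. In the mixture model, almost every such distance equals $p$. Unimodality supplies the convexity that makes this calibration compatible with the DPI.

The measure does not involve $f$ or $\sigma$. By A6, part (b) also holds when $Y$ is observed through an unknown one-to-one transformation. Gumbel and logistic noise therefore cover the proportional hazards and proportional odds models.

### 2.3 Impossibility for Bounded or Unspecified Noise

**Theorem 3** *Let $\nu$ have bounded support, and let $X$ be uniform on $[0,1]$.*

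*(a) For any $r,r'\in(0,1)$ there are $\nu$-relationships $(X,Y)$ and $(X,Y')$, with $R^2=r$ and $R^2=r'$, such that $Y'$ is an increasing bijection of $Y$. Every measure that obeys the DPI, or depends only on the copula, gives them the same score.*

*(b) Suppose that $D$ obeys the DPI and is lower semicontinuous in total variation. If $D=g(R^2)$ for all $\nu$-relationships with $f\in C^\infty[0,1]$, then $g$ is constant on $(0,1)$.*

Theorems 2 and 3 give our main conclusion: **for a unimodal noise law, $R^2$-equitability is compatible with the DPI if and only if the support is unbounded.** In particular, uniform noise, a common choice in equitability experiments, is on the impossible side.

The next theorem explains why NCD depends on $\nu$.

**Theorem 4** *(a) Let $\nu$ have all exponential moments, and let $\nu'$ have a Lipschitz log-density. For any $r,r'\in(0,1)$ there are a $\nu$-relationship $(X,Y)$ with $R^2=r$ and a $\nu'$-relationship $(X,Y')$ with $R^2=r'$ such that $X - Y - Y'$.*

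*(b) No measure obeying the DPI is $R^2$-equitable for both Gaussian and Laplace noise, even with a different function $g$ for each.*

Thus the DPI forces some Gaussian relationship with $R^2=0.01$ to score at least as high as some Laplace relationship with $R^2=0.99$. Both theorems are proved in Appendix B. That appendix also gives a positive multimodal density for which no measure obeying the DPI is $R^2$-equitable, so unimodality cannot simply be dropped.

## 3. Symmetric Measures and Rényi's Axioms

NCD distinguishes the feature from the response, which suits the ranking of features by relevance. The redundancy term of mRMR (Peng et al., 2005) calls for a symmetric measure, and Ding et al. (2017) point to the asymmetry of $R^2$ as a drawback. For log-concave noise we can say exactly when this asymmetry is an obstruction. Below, "exponential" includes shifts and reflections.

**Theorem 5** *Let $\nu$ be log-concave.*

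*(a) If $\nu$ has unbounded support and is not exponential, there is a symmetric measure satisfying A1–A6 that is self-equitable, robust-equitable and $R^2$-equitable for $\nu$.*

*(b) Otherwise, every symmetric measure with $D=g(R^2)$ on all $\nu$-relationships has $g$ constant on $(0,1)$.*

Part (b) is an impossibility theorem of the Kinney–Atwal type in which the noise is independent and of known shape. The identifiability objection does not apply to it.

The proof, in Appendix C, compares the two values of $R^2$ when a law has additive noise in both directions. Such laws were studied for smooth positive densities by Hoyer et al. (2009) and Zhang and Hyvärinen (2009). We use a direct argument that needs no derivatives.

The measure in part (a) is defined by cases, and we do not claim the DPI for it. For two standard noise laws, all the requirements can be met together.

**Theorem 6** *Let $\nu$ be Gaussian or Laplace. There is an explicit symmetric measure that obeys the DPI, satisfies A1–A6, is robust-equitable, and equals $\sqrt{R^2}$ on every $\nu$-relationship. In the Gaussian case it satisfies all seven axioms.*

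The measure is given by (7) in Appendix D.

## 4. Statistical Estimation

Let $X$ and $Y$ be real, with $X$ continuously distributed, and let $\nu$ be as in Theorem 2. Given $n$ independent observations, put

$$k=\lceil (n/\log n)^{1/3}\rceil,\qquad m=\lfloor (n+1)/k\rfloor-1,\qquad \delta=\sqrt{2\log n/m}.$$

We take $n$ large enough that $k\ge2$ and $\delta\le1/6$.

Sort the first $N=k(m+1)-1$ observations by $X$, and cut the line at the order statistics of ranks $m+1,2(m+1),\dots,(k-1)(m+1)$. Each of the $k$ open cells $I_i$ contains $m$ observations. Let $\hat P_i$ be the empirical law of their responses. Define

$$\hat T_{ij}=\max_{J\ge0}\ \max_{B}\ \big\{\hat P_i(B)-\hat P_j(B)-4J\delta\big\},\qquad \hat W=\frac{(1-3\delta)^2}{k^2}\sum_{i,j}\Psi(\hat T_{ij}),$$

where $B$ ranges over unions of $J$ intervals. The estimator is $\widehat{\mathrm{NCD}}=\tau(\hat W^{1/2})$. It depends only on the ranks.

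**Theorem 7** *For every such joint law, $\widehat{\mathrm{NCD}}\to\mathrm{NCD}$ almost surely. Moreover, the following hold with probability at least $1-4n^{-3}$.*

*(a) $\widehat{\mathrm{NCD}}\le\mathrm{NCD}$.*

*(b) Suppose that $q$ is bounded and that (1) holds with $f/\sigma$ of total variation at most $L$. Then*
$$0\le R^2-\frac{\hat W}{2+\hat W}\le C_{\nu,L}\Big(\frac{\log n}{n}\Big)^{1/3}.$$

*(c) Suppose that $(X,Y)$ is as in Definition 2, with $C_s$ supported on a curve of length at most $L$. Then*
$$0\le p-\widehat{\mathrm{NCD}}\le C_L\Big(\frac{\log n}{n}\Big)^{1/3}.$$

Appendix E gives the proof. Within either model, two features are ranked correctly with high probability once their strengths differ by more than the error bound of the stronger one. This holds whatever their functional forms, and their sample sizes need not be equal.

## 5. Conclusions and Discussions

With independent noise, the possibility of exact equitability is decided by the noise law. For every unimodal law with unbounded support, one measure satisfies the DPI and all three equitability definitions. Bounded noise rules this out, and so does leaving the noise shape unspecified. Among log-concave laws, the only further obstruction that symmetry alone creates is the exponential law.

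Exactness has a cost. The rare-signal example of Section 1 shows that no $R^2$-equitable measure is continuous in total variation. It also shows that a uniform error bound requires some restriction on $f/\sigma$, as in Theorem 7(b).

Two questions remain open. We do not know which noise laws, beyond those of Theorem 6, permit symmetry and the DPI together. We also do not know the optimal rate in Theorem 7.

## Appendix A. Proof of Theorem 2

The function $\mathrm{TV}(P_x,P_{\tilde x})$ is measurable, being a supremum over a countable generating algebra.

**(a)** Passing $Y$ through a Markov kernel cannot increase any of these distances, so it cannot increase $W$.

Next let $X' - X - Y$, and let $(\tilde X',\tilde X)$ be an independent copy of $(X',X)$. The conditional law of $Y$ given $X'$ is $P'_{X'}=E[P_X\mid X']$. Therefore

$$\mathrm{TV}(P'_{X'},P'_{\tilde X'})\le E\big[\mathrm{TV}(P_X,P_{\tilde X})\mid X',\tilde X'\big].$$

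Apply the increasing convex function $\Psi$, use Jensen's inequality, and take expectations. This gives $W[X';Y]\le W[X;Y]$. The two steps together give the DPI.

**(b)** In model (1), $\mathrm{TV}(P_x,P_{\tilde x})=\tau(|f(x)-f(\tilde x)|/\sigma)$. Hence

$$W=\frac{E(f(X)-f(\tilde X))^2}{\sigma^2}=\frac{2R^2}{1-R^2}.$$

**(c)** By (a), we may assume uniform marginals. Let $\mathcal N$ be a Lebesgue null set carrying $C_s$, with vertical sections $\mathcal N_x$. For almost every $x$ we have $C_s(\mathcal N_x\mid x)=1$ and

$$\int_0^1 C_s(\mathcal N_x\mid\tilde x)\,d\tilde x=\mathrm{Leb}(\mathcal N_x)=0.$$

So $C_s(\cdot\mid x)$ and $C_s(\cdot\mid\tilde x)$ are mutually singular for almost every pair. Since $P_x=pC_s(\cdot\mid x)+(1-p)\mathrm{Leb}$, almost every distance in (2) equals $p$. Thus $W=\Psi(p)$ and $\mathrm{NCD}=p$.

**(d)** A1 and A3 are immediate, and A6 follows from (a). We have $W=0$ exactly when $P_X$ is almost surely constant, which is A4. If one nonconstant variable is a function of the other, then $P_X$ and $P_{\tilde X}$ are mutually singular with positive probability. Then $W=\infty$, which is A5.

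Finally, let $P^{(j)}\to P$ in total variation. Let $h_j$ and $h$ be the densities of the $X$-marginals with respect to a common measure. Every subsequence has a further subsequence along which $h_j(x)P^{(j)}_x\to h(x)P_x$ in total variation norm for almost every $x$. Along it, $h_j\to h$, and $P_x^{(j)}\to P_x$ wherever $h(x)>0$. Fatou's lemma gives $\liminf W(P^{(j)})\ge W(P)$. ∎

## Appendix B. Proofs of Theorems 3 and 4

Let $X$ be uniform on $[0,1]$, and let $B=1\{X>1-\eta\}$. Put $s=r/(1-r)$, $s'=r'/(1-r')$ and

$$a=\sqrt{\frac{s}{\eta(1-\eta)}},\qquad b=\sqrt{\frac{s'}{\eta(1-\eta)}}.$$

With $\sigma=1$, the signals $aB$ and $bB$ give $R^2=r$ and $R^2=r'$. As $\eta\to0$, both $a$ and $b$ tend to infinity in a fixed ratio.

**Theorem 3(a).** Let $\nu$ be supported in an interval of length $w$, and choose $\eta$ so that $a,b>w$. Put $Y=aB+\epsilon$ and $Y'=bB+\epsilon$. Each variable lies in two disjoint intervals. An increasing piecewise linear bijection that fixes the lower interval and translates the upper one by $b-a$ maps $Y$ to $Y'$.

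**Theorem 3(b).** Keep this $\eta$. For small $\omega>0$, take a smooth $\zeta:[0,1]\to[0,1]$ that equals $0$ on $[0,1-\eta-\omega]$ and $1$ on $[1-\eta,1]$. Let $Z=1\{1-\eta-\omega<X\le1-\eta\}$, and define

$$f^*(X)=b_\omega\zeta(X),\qquad f_0(X)=a_\omega B+(a+2w+f^*(X))Z .$$

Choose $b_\omega\to b$ and $a_\omega\to a$ so that the variances are $s'$ and $s$ respectively. This is possible because the terms supported on $\{Z=1\}$ tend to zero in $L^2$. Fix $\omega$ so small that $w<a_\omega<a+w$.

The variable $Y_0=f_0(X)+\epsilon$ has disjoint ranges on the three events $\{B=1\}$, $\{Z=1\}$ and $\{B=Z=0\}$. On each of them $f^*-f_0$ is constant. So $f^*(X)+\epsilon$ is a function of $Y_0$, and the DPI gives $D[X;Y_0]\ge g(r')$.

Now take smooth $f_j\to f_0$ in $L^2$, all of variance $s$. Translation is continuous in $L^1$, so the laws of $(X,f_j(X)+\epsilon)$ converge in total variation to that of $(X,Y_0)$. Lower semicontinuity gives $g(r)\ge D[X;Y_0]\ge g(r')$. Since $r$ and $r'$ are arbitrary, $g$ is constant. ∎

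**A two-point construction.** The following device is familiar from differential privacy (Kairouz et al., 2015). Let $q_0,q_1$ be densities with $e^{-K}\le q_1/q_0\le e^K$. Suppose that a test $\hat B(Y)$ has errors $\alpha_i=\Pr(\hat B\ne i\mid B=i)\le e^{-K}/4$. Then

$$k_0=\frac{(1-\alpha_1)q_0-\alpha_0q_1}{1-\alpha_0-\alpha_1},\qquad k_1=\frac{(1-\alpha_0)q_1-\alpha_1q_0}{1-\alpha_0-\alpha_1}$$

are probability densities. If $Y'$ is drawn from $k_{\hat B}$, its density given $B=i$ is exactly $q_i$.

**Theorem 4(a).** Let $Y=aB+\epsilon$ with $\epsilon\sim\nu$, and let $q_0,q_1$ be the densities of $\nu'$ and $\nu'_b$. We may take $K=Cb$, where $C$ is the Lipschitz constant of the log-density. The test $1\{Y>a/2\}$ has errors at most $\Pr(|\epsilon|\ge a/2)$. Since $\nu$ has all exponential moments, this is below $e^{-Cb}/4$ for small $\eta$. The construction yields the required $Y'$.

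**Theorem 4(b).** Suppose that $D$ obeys the DPI and equals $g_G(R^2)$ for Gaussian noise and $g_L(R^2)$ for Laplace noise. By (a),

$$g_G(r)\ge g_L(r')\qquad\text{for all } r,r'\in(0,1). \tag{3}$$

Fix $t>0$. Let $S$ be a fair sign, let $E$ be standard exponential, and let $\epsilon$ have density $e^{-|y|}/2$, all independent. Put $c=t^2+2\log2$, $X=S(c+2E)$ and $Y=X+\epsilon$. This is a Laplace relationship with some $R^2=r'\in(0,1)$.

Consider testing $S=-1$ against $S=1$ by $1\{Y>y\}$. For $y\ge0$, its level satisfies $\alpha\le e^{-y-c}$ and its power is at least $e^{-y/2}/2$. By the Cauchy–Schwarz inequality, a level-$\alpha$ test of $N(-t/2,1)$ against $N(t/2,1)$ has power at most

$$e^{t^2/2}\sqrt\alpha\le e^{-y/2}/2.$$

So our test is at least as powerful as the best Gaussian test of the same level. Both problems are symmetric under reflection, which extends this comparison to $y<0$ and hence to all levels.

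If one pair of laws allows at least the power of another at every level, a Markov kernel maps the first pair to the second (Blackwell, 1953). Hence there is a chain $S - X - Y - Y'$ in which $Y'$ given $S$ is $N(St/2,1)$. By the DPI and (3),

$$g_G(r)\ge g_L(r')\ge g_G\big(t^2/(4+t^2)\big)$$

for all $r$ and $t$. So $g_G$ is constant on $(0,1)$, a contradiction. ∎

**A multimodal example.** Let $q(y)$ be proportional to $\exp(-|y|+A\cos2\pi y)$, up to normalization of the variance. A shift by $1$ changes $q$ by a factor of at most $e$. A shift by $1/2$ is detected by asking whether $Y$ is farther than $1/4$ from the integers, with errors that tend to zero as $A\to\infty$. For large $A$, the two-point construction therefore produces the model with signal $B$ from the model with signal $B/2$. The DPI then excludes a strictly increasing $g$.

## Appendix C. Proof of Theorem 5

**Lemma 8** *Let $\nu$ be as in Theorem 5(a), and let $X,Y$ be integrable. Suppose that $Y=f(X)+\epsilon$ and $X=h(Y)+\epsilon'$, where $\epsilon\sim\nu$ is independent of $X$ and $\epsilon'\sim\nu$ is independent of $Y$. Then $X$ and $Y$ have the same law up to a shift.*

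**Proof** After a reflection and a shift, $q=e^{-V}$ is positive exactly on $\mathbb R$ or exactly on $(0,\infty)$. There $V$ is convex and not affine. If $f$ or $h$ is constant, the variables are independent and the claim is clear, so assume that neither is.

The marginal densities are $p_X(x)=Eq(x-h(Y))$ and $p_Y(y)=Eq(y-f(X))$. Write them as $e^{-\alpha(x)}$ and $e^{-\beta(y)}$. Almost everywhere, the joint density is

$$p(x,y)=p_X(x)\,q(y-f(x))=p_Y(y)\,q(x-h(y)). \tag{4}$$

*A reflection step.* Suppose that $f,h,\alpha,\beta$ are continuous, and that $y_0-f(x_0)=x_0-h(y_0)$. Shift the variables so that $(x_0,y_0)=(0,0)$. Then $f(0)=h(0)$. Suppose also that (4) holds with $p>0$ throughout the quadrant $x,y\ge0$. On that quadrant put

$$\Delta(x,y)=\log\frac{p(y,x)}{p(x,y)}=V(y-f(x))-V(y-h(x))+\alpha(x)-\beta(x).$$

This function is antisymmetric, and by convexity it is monotone in $y$. It vanishes on the diagonal. The function $\Delta(0,\cdot)$ is constant and therefore zero, so $\Delta(x,0)=0$ as well. By monotonicity, $\Delta(x,y)=0$ for $y$ between $0$ and $x$. By antisymmetry, $\Delta=0$ on the whole quadrant. The same argument applies to the quadrant $x,y\le0$ when $p>0$ there.

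*Case 1: $q>0$ on $\mathbb R$.* The marginal densities are positive and continuous. By Scheffé's lemma, the density $y\mapsto p_Y(y)q(x-h(y))/p_X(x)$ is $L^1$-continuous in $x$. It equals $q(\cdot-f(x))$ for almost every $x$, so Lemma 1 shows that $f$ has a continuous version. So does $h$, and then (4) holds everywhere.

Let $x(u)$ and $y(u)$ be the two quantile functions. The continuous function

$$y(u)-f(x(u))-x(u)+h(y(u))$$

has integral $E\epsilon-E\epsilon'=0$ over $(0,1)$, so it has a zero. Apply the reflection step at the corresponding point. Then $\Delta=0$ whenever $xy\ge0$. Also $\Pr(X<0)=\Pr(Y<0)$, which gives

$$\Pr(X>0>Y)=\Pr(X<0<Y). \tag{5}$$

For fixed $x>0$, the monotone function $\Delta(x,\cdot)$ either vanishes identically or has one strict sign for all sufficiently negative $y$. For fixed $y<0$, the function $\Delta(\cdot,y)$ is monotone and vanishes on $x\le0$, so it cannot take both signs. Hence $\Delta$ does not change sign on the quadrant $x>0>y$. By (5), it vanishes there. Thus $p$ is symmetric, and the claim follows.

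*Preparation for the half-line.* Now let $q>0$ exactly on $(0,\infty)$. Put $a=\operatorname{ess\,inf}f(X)$ and $a'=\operatorname{ess\,inf}h(Y)$, possibly $-\infty$. By (4), up to null sets,

$$\Omega:=\{x>a',\ y>f(x)\}=\{y>a,\ x>h(y)\}.$$

The second description shows that the vertical sections grow with $x$. So we may take $f$ nonincreasing, and likewise $h$. Then $f(\infty)=a$ and $h(\infty)=a'$.

*Case 2: $V$ is not affine on any half-line.* Two translates of $q$ that are proportional near $+\infty$ must then coincide. Otherwise the monotone function $V'$ would be periodic there, hence constant.

Fix $x_0>a'$. For large $y$ and $y'$, (4) expresses $q(y-f(x))/q(y'-f(x))$ as a function of $x$ that is continuous at $x_0$. So the translates of $q$ by $f(x_0-)$ and $f(x_0+)$ are proportional near $+\infty$. Hence $f$ is continuous, and so is $h$. The two descriptions of $\Omega$ are now open increasing sets that agree almost everywhere, so they are equal. By (4), $\alpha$ and $\beta$ have continuous versions, and (4) holds throughout $\Omega$.

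The function $y-f(x)-x+h(y)$ has mean zero, so it vanishes somewhere on the connected set $\Omega$. Apply the reflection step there. For $x\ge0$ it gives proportional translates of $q$, so $f(x)=h(x)$ and $p_X(x)=p_Y(x)$. Thus $p(x,y)=p(y,x)$ almost everywhere on $\{x\ge0\}$, and therefore on $\{y\ge0\}$. For almost every real $x$, this says that

$$p_X(x)q(y-f(x))=p_Y(x)q(y-h(x))\qquad\text{for almost all } y\ge0.$$

Comparing translates once more gives $p_X=p_Y$.

*Case 3: $V$ is affine on a maximal half-line $[M,\infty)$, with $M>0$.* We derive a contradiction. Write $V(r)=\lambda r+c+V_0(r)$, where $V_0$ is strictly decreasing on $(0,M]$ and zero on $[M,\infty]$. Put

$$A(x)=\alpha(x)-\lambda(x+f(x)),\qquad B(y)=\beta(y)-\lambda(y+h(y)).$$

Then (4) reads $V_0(y-f(x))+A(x)=V_0(x-h(y))+B(y)$ almost everywhere on $\Omega$. Letting $y\to\infty$ off a null set gives $A(x)=V_0(x-a')+\kappa$ for a constant $\kappa$. Letting $x\to\infty$ then gives $B(y)=V_0(y-a)+\kappa$. Hence

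$$V_0(y-f(x))-V_0(y-a)=V_0(x-h(y))-V_0(x-a').$$

Comparing the sets where the two sides are positive, we get, almost everywhere in $\Omega$,

$$\{f(x)>a,\ y<f(x)+M\}=\{h(y)>a',\ x<h(y)+M\}. \tag{6}$$

Suppose that $x_1=\sup\{x:f(x)>a\}$ is finite. Choose $x_2$ with $\max(a',x_1-M)<x_2<x_1$. For $a<y<f(x_2)$ we have $x_2\le h(y)\le x_1$. So the rectangle $(x_1,x_2+M)\times(a,f(x_2))$ lies in the right side of (6) and misses the left side, which is impossible. Thus $f>a$ everywhere, and similarly $h>a'$.

Now (6) says that $\Omega+(0,M)=\Omega+(M,0)$ up to a null set. Hence $a'=-\infty$ and $x+f(x)$ is $M$-periodic. Then $\alpha(x)=\kappa+\lambda(x+f(x))$ is periodic, so $p_X$ is not integrable. This is the contradiction. ∎

**Theorem 5(a).** Call $(X,Y)$ *forward* if, on an extension of the probability space, there is a variable $Y^*$ such that $(X,Y^*)$ satisfies (1) with $\sigma=1$, and both $X - Y - Y^*$ and $X - Y^* - Y$ hold. The DPI then gives $W[X;Y]=2\,\mathrm{Var} f(X)$. Call $(X,Y)$ *backward* if $(Y,X)$ is forward. Define

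$$D[X;Y]=\begin{cases}\mathrm{NCD}[X;Y]&\text{if $(X,Y)$ is forward,}\\ \mathrm{NCD}[Y;X]&\text{if $(X,Y)$ is backward,}\\ \max(\mathrm{NCD}[X;Y],\mathrm{NCD}[Y;X])&\text{otherwise.}\end{cases}$$

We first check that this is well defined. Suppose that the pair is both forward and backward, with $Y^*=f(X)+\epsilon$ and $X^*=h(Y)+\epsilon'$. Construct these variables so that $X^* - X - Y - Y^*$. Since $X - X^* - Y$, we also have $X - X^* - Y^*$.

The law of $Y^*$ given $(X,X^*)$ is $\nu$ shifted by $f(X)$, and it is also a function of $X^*$. So $f(X)$ is a function of $X^*$, and $\epsilon$ is independent of $X^*$. The same holds with the roles exchanged. Lemma 8 gives $\mathrm{Var}X^*=\mathrm{Var}Y^*$. Hence $\mathrm{Var} f(X)=\mathrm{Var}\,h(Y)$, and the two values of NCD agree.

Next let $X - \varphi(X) - Y$. Replacing $X$ by $\varphi(X)$ changes neither value of NCD. It does not affect being forward, which concerns only the conditional law of $(Y,Y^*)$ given $X$. It does not affect being backward, because the two Markov conditions say that the conditional laws of $Y$ given $X$, given $X^*$ and given $(X,X^*)$ agree. Indeed, an $X^*$ that works for $X$ works for $\varphi(X)$. One that works for $\varphi(X)$ works for $X$ once it is generated from $\varphi(X)$ with fresh randomness.

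So $D$ is self-equitable. It is symmetric by construction, and the remaining properties follow from Theorem 2.

**Theorem 5(b).** For bounded support, take $B$ and $a,b>w$ as in Appendix B, and independent $\epsilon,\epsilon'\sim\nu$. Each of $aB+\epsilon$ and $bB+\epsilon'$ determines $B$. This pair is therefore a $\nu$-relationship in both directions, with strengths $r$ and $r'$. Symmetry gives $g(r)=g(r')$.

For exponential noise, let $a,b>1$ and let $(U_1,U_2)$ be uniform on $([0,a]\times[0,1])\cup([0,1]\times[0,b])$. Put $X=-\log U_1$ and $Y=-\log U_2$. Given either $U_i$, the other is uniform on an interval starting at zero. So each of $X$ and $Y$ is a function of the other plus independent standard exponential noise. The two signal variances are $F(a,b)$ and $F(b,a)$, where

$$F(a,b)=\frac{b(a-1)\log^2b}{(a+b-1)^2}.$$

The function $F(a,a)=\tfrac14\{1-(2a-1)^{-2}\}\log^2a$ has positive derivative and range $(0,\infty)$. On the diagonal we also have

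$$\frac{\partial_aF-\partial_bF}{F}=\frac1{a(a-1)}-\frac2{a\log a}<0 .$$

So the map $(a,b)\mapsto(F(a,b),F(b,a))$ has nonzero Jacobian on the diagonal. Its image contains a neighborhood of $(s,s)$ for every $s>0$. By symmetry of $D$, the function $s\mapsto g(s/(1+s))$ is locally constant, hence constant. ∎

## Appendix D. Proof of Theorem 6

Take two independent copies $(X_1,Y_1)$ and $(X_2,Y_2)$. Let $Q_1$ be the law of $(X_1,Y_1,X_2,Y_2)$, and let $Q_2$ be the law of $(X_1,Y_2,X_2,Y_1)$. This comparison of the true and exchanged pairings also underlies the pairwise likelihood of Liang and Qin (2000).

For a strictly convex, superlinear $\phi$ with $\phi(1)=0$, put $S=\int\phi(dQ_1/dQ_2)\,dQ_2$, with $S=\infty$ unless $Q_1\ll Q_2$. The quantity $S$ is symmetric in $X$ and $Y$, and vanishes exactly under independence. It obeys the DPI, because a $\phi$-divergence cannot increase when the same Markov kernel is applied to both laws (Csiszár, 1967).

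Write $d_\phi(t)$ for the $\phi$-divergence between $\nu\otimes\nu_t$ and $\nu_t\otimes\nu$. In model (1), conditioning on $(X_1,X_2)$ gives $S=E\,d_\phi(|f(X_1)-f(X_2)|/\sigma)$. We choose $\phi$ to make $d_\phi$ quadratic.

For Gaussian noise, $\phi(x)=x\log x$ gives $d_\phi(t)=t^2$, so $S=2R^2/(1-R^2)$. This is the identity recalled in Section 1.

For Laplace noise, take $\phi(x)=\sqrt x\,\psi(|\log x|)$, where

$$\psi(z)=e^{z/2}\Big(\frac{z^2}8+\frac z2-\frac14\Big)+e^{-z/2}\,\frac{1-z}4 .$$

Then $\phi(1)=\phi'(1)=0$, and for $x>1$,

$$\phi''(x)=\frac{\log x+3}{4x}+\frac1{4x^2}>0.$$

Since $\phi(x)=x\phi(1/x)$, the function $\phi$ is strictly convex on $(0,\infty)$. It is also superlinear.

We compute the divergence for the density $q(y)=e^{-|y|}/2$. The log-likelihood ratio $|y-t|-|y|$ carries the measure $\sqrt{q(y)q(y-t)}\,dy$ to

$$e^{-t/2}\big(\tfrac12\delta_t+\tfrac12\delta_{-t}+\tfrac14\mathrm{Leb}_{[-t,t]}\big).$$

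Convolving two copies and putting $z=2t$ shows that the divergence equals

$$e^{-t}\Big\{\tfrac12\psi(z)+\tfrac12\int_0^z\psi(u)\,du+\tfrac18\int_0^z(z-u)\psi(u)\,du\Big\}.$$

The Laplace transform of $\psi$ is $s^2(s-\frac12)^{-3}(s+\frac12)^{-2}$. The transform of the expression in braces is this times $(s+\frac12)^2/(2s^2)$, which is $\frac12(s-\frac12)^{-3}$. So the expression equals $z^2e^{z/2}/4$, and the divergence is $t^2$. This density has variance $2$, so $S=4R^2/(1-R^2)$.

Let $\kappa=2$ for Gaussian noise and $\kappa=4$ for Laplace noise. Let $P$ be the joint law and $P_0$ the product of its marginals. Define

$$D=\min\Big\{\sqrt{\frac{S}{\kappa+S}},\ d\Big\},\qquad d=\min\{c\in[0,1]:P\ge(1-c)P_0\}. \tag{7}$$

The first entry is read as $1$ when $S=\infty$. The Doeblin-type coefficient $d$ is symmetric, obeys the DPI and vanishes exactly under independence. Hence $D$ has these properties too.

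In model (1), write $P=(1-d)P_0+dP_1$, where $P_1$ has the same marginals as $P$. This shows that $\sqrt{R^2}$, the correlation of $f(X)$ and $Y$, is at most $d$. So $D=\sqrt{R^2}$.

In the mixture model, $d=p$. If $p>0$, the event that the first pair lies in the singular set has $Q_1$-probability $p$ and $Q_2$-probability zero. So $S=\infty$ and $D=p$.

If one nonconstant variable is a function of the other, then $P_0$ charges a $P$-null set. Hence $d=1$ and $Q_2\not\ll Q_1$. Exchanging the two responses exchanges $Q_1$ and $Q_2$, so $Q_1\not\ll Q_2$ and $D=1$.

Finally, a bivariate Gaussian with $|\rho|<1$ is a Gaussian relationship with $R^2=\rho^2$. Together with A5, this gives A7. ∎

## Appendix E. Proof of Theorem 7

We may assume that $X$ is uniform. Let $w_i$ be the length of $I_i$, and let $P_i$ be the law of $Y$ given $X\in I_i$.

**A good event.** Given the cut points, the responses in $I_i$ form an independent sample of size $m$ from $P_i$. The empirical distribution function of such a sample has uniform error above $\delta$ with probability at most $2e^{-2m\delta^2}=2n^{-4}$ (Massart, 1990).

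Each $w_i$ has the law of the $(m+1)$-th order statistic of $N$ uniform variables. For $0<\eta\le1/2$, the binomial Chernoff bounds give

$$\Pr(kw_i\le1-\eta)=\Pr\big(\mathrm{Bin}(N,\tfrac{1-\eta}k)\ge m+1\big)\le e^{-m\eta^2/2},$$

$$\Pr(kw_i\ge1+\eta)=\Pr\big(\mathrm{Bin}(N,\tfrac{1+\eta}k)\le m\big)\le e^{-m\eta^2/4}.$$

Take $\eta=3\delta$. Outside an event of probability at most $4kn^{-4}\le4n^{-3}$, none of these deviations occurs. We work on this good event.

For every union $B$ of $J$ intervals, the estimate $\hat P_i(B)-\hat P_j(B)$ has error at most $4J\delta$. Hence

$$P_i(B)-P_j(B)-8J\delta\ \le\ \hat T_{ij}\ \le\ \mathrm{TV}(P_i,P_j). \tag{8}$$

With $c=(1-3\delta)/(1+3\delta)\ge1-6\delta$, we also have

$$c^2\sum_{i,j}w_iw_j\Psi(\hat T_{ij})\ \le\ \hat W\ \le\ \sum_{i,j}w_iw_j\Psi(\hat T_{ij}). \tag{9}$$

**(a)** By (8) and (9), $\hat W$ is at most the value of $W$ obtained by replacing $X$ with its cell. By the DPI, that value is at most $W$.

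**Consistency.** By the Borel–Cantelli lemma, almost surely the good event holds for all large $n$. The cell $I_{i(x)}$ containing $x$ then shrinks to $x$. By Lebesgue's differentiation theorem, $P_{i(x)}(B)\to P_x(B)$ for almost every $x$, simultaneously for all finite unions $B$ of rational intervals. These sets suffice to compute total variation distances. So (8) gives

$$\liminf_n \hat T_{i(x)i(\tilde x)}\ge\mathrm{TV}(P_x,P_{\tilde x})\qquad\text{for almost all }(x,\tilde x).$$

Fatou's lemma and (9) give $\liminf\hat W\ge W$. With (a), this proves convergence, including when $W=\infty$.

**(b)** Let $o_i$ be the oscillation of $f/\sigma$ on $I_i$, so that $\sum_io_i\le L$. Let $M=\sup q$. For $x\in I_i$, Lemma 1 gives $\mathrm{TV}(P_i,P_x)\le Mo_i$. For $\tilde x\in I_j$, apply (8) to the half-line that attains $\mathrm{TV}(P_x,P_{\tilde x})$. This yields

$$\hat T_{ij}\ge\mathrm{TV}(P_x,P_{\tilde x})-M(o_i+o_j)-8\delta .$$

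All the distances are at most $\tau(L)<1$, and $\Psi$ is Lipschitz on $[0,\tau(L)]$. Apply $\Psi$ and integrate, using $\sum_iw_io_i\le2L/k$ and $W\le L^2$. By (9),

$$0\le W-\hat W\le C_{\nu,L}(\delta+1/k).$$

Both $\delta$ and $1/k$ are $O((\log n/n)^{1/3})$, and $W/(2+W)$ is a Lipschitz function of $W$. This proves (b).

**(c)** We may assume that both marginals are uniform. Cut the curve into $\lceil Lk\rceil$ arcs of length at most $1/k$. Since $w_i\ge1/(2k)$, the horizontal projection of each arc meets at most four cells. Let $J_i$ be the number of arcs whose projection meets $I_i$. Then $\sum_iw_iJ_i\le8(L+1)$.

Let $B_i$ be the union of the vertical projections of these $J_i$ arcs. We have $C_s(B_i\mid I_i)=1$ and

$$\sum_jw_jC_s(B_i\mid I_j)=\mathrm{Leb}(B_i)\le J_i/k.$$

Using $B_i$ in (8) therefore gives

$$\bar T:=\sum_{i,j}w_iw_j\hat T_{ij}\ \ge\ p-8(L+1)(1/k+8\delta).$$

By (9) and Jensen's inequality, $\hat W^{1/2}\ge c\,\tau^{-1}(\bar T)$. Concavity of $\tau$ then gives $\widehat{\mathrm{NCD}}\ge c\,\bar T$. Together with (a), this proves (c). ∎
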